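# The eigenvalue floor and the choice of square root in the linear process bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear process bootstrap whitens a time series of length $n$ with a tapered autocovariance matrix whose small eigenvalues have been raised to a floor of order $n^{-\beta}$. We ask whether it remains valid for the sample mean when the spectral density vanishes at a non-zero frequency. For the usual Cholesky version and every $\beta>1$, we construct a Gaussian ARMA process and a banding parameter $l\asymp\log n$ for which it fails, although the matrix estimate and the bootstrap variance are both consistent. The threshold is sharp: for Gaussian ARMA processes with positive long-run variance and $l\asymp\log n$, validity always holds when $\beta\le1$. With the spectral square root there is no such threshold. For a Lipschitz taper, that version is valid for every $\beta>0$ and every non-random $l\to\infty$ with $l=o(n)$, assuming only a positive long-run variance and a summable physical dependence measure of order two.

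**Keywords:** Autocovariance matrix; bootstrap inconsistency; Cholesky decomposition; linear process bootstrap; non-invertible process.

## 1. INTRODUCTION

Suppose that $X_1,\dots,X_n$ are observed from a stationary process with mean $\mu$, autocovariances $\gamma_j$ and autocovariance matrix $\Sigma_n=[\gamma_{i-j}]_{i,j=1}^n$. The linear process bootstrap (LPB) of McMurry and Politis (2010) estimates $\Sigma_n$ by a tapered matrix with banding parameter $l$, and raises the eigenvalues of this matrix to a floor of order $n^{-\beta}$. It whitens the data with a square root of the result, resamples the residuals, and then restores the covariance.

McMurry and Politis (2010, Thm 5) establish validity for the sample mean under four moments, $l=o(\sqrt n)$, and a spectral density bounded away from zero. They restore the covariance with the Cholesky factor, and conjecture in their Remark 4 that other roots, such as the spectral one, would also serve. The multivariate theorem of Jentsch and Politis (2015, Thm 4.1) likewise uses the Cholesky factor, four moments and eigenvalues bounded away from zero, with $l\log^2n=o(\sqrt n)$. Both papers allow any $\beta>1/2$ and suggest $\beta=1$.

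Under these assumptions the floor is inactive with probability tending to one. The theory therefore says nothing about the situation for which the floor was introduced. Yet the central limit theorem for the mean involves only frequency zero, and zeros at other frequencies are common: averaging neighbouring observations creates one.

In this article, we show that the lower bound on the spectral density cannot simply be dropped. For every $\beta>1$ there is a Gaussian ARMA example in which the last Cholesky residual carries a non-vanishing share of the residual sum of squares. The bootstrap then fails, much as it does for data with infinite variance (Athreya, 1987), except that here the algorithm itself creates the outlier. For Gaussian ARMA processes and logarithmic bandwidths, the suggested value $\beta=1$ turns out to be exactly the largest safe one. We also show that the failure is due to the choice of root. With the spectral root and a Lipschitz taper, positivity is needed only at frequency zero, two moments suffice, and $l=o(\sqrt n)$ can be relaxed to $l=o(n)$.

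Related work does not address these questions. Xiao and Wu (2012) sharpen the operator norm rates of Wu and Pourahmadi (2009) and McMurry and Politis (2010), but our example shows that operator norm consistency does not ensure bootstrap validity. Poskitt (2008) treats non-invertible processes for the autoregressive sieve bootstrap. Krampe *et al.* (2018) factorize a spectral density estimate and can draw innovations from a prescribed law, so that no whitening is needed.

Section 2 fixes notation. Section 3 gives the counterexample, Section 4 shows that its range of $\beta$ is sharp, and Section 5 treats the spectral root. All proofs are in Section 6.

## 2. THE LINEAR PROCESS BOOTSTRAP

We write $|\cdot|$ for the Euclidean norm, $\rho(\cdot)$ for the operator norm, $e_t$ for the coordinate vectors and $\mathbf 1$ for the vector of ones.

Let $X_t=\Psi(\dots,\varepsilon_{t-1},\varepsilon_t)$ be square integrable, with iid $\varepsilon_t$. Following Wu (2005), obtain $X_t'$ by replacing $\varepsilon_0$ with an independent copy, and put
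$$\delta_p(t)=\|X_t-X_t'\|_p,\qquad \Delta_p=\sum_{t\ge0}\delta_p(t).$$
If $\Delta_2<\infty$, the autocovariances are absolutely summable and $\sqrt n(\bar X-\mu)\Rightarrow N(0,\sigma^2)$ (Wu, 2005, Thm 3). Here $\sigma^2=F(0)$, and $F(\omega)=\sum_j\gamma_je^{ij\omega}$ is $2\pi$ times the spectral density.

A *taper* is an even function $\kappa$ with $|\kappa|\le1$ that equals one on $[-1,1]$ and vanishes outside some interval $[-c_\kappa,c_\kappa]$. The standard example is the trapezoid $\kappa(x)=\min\{1,(2-|x|)_+\}$ of Politis and Romano (1995). Throughout, $l=l_n$ is a non-random positive integer and $\kappa_j=\kappa(j/l)$. Set
$$Y_t=X_t-\bar X,\qquad \hat\gamma_j=\frac1n\sum_{t=1}^{n-|j|}Y_tY_{t+|j|},\qquad T=[\kappa_{i-j}\hat\gamma_{i-j}]_{i,j=1}^n.$$
Given $\epsilon,\beta>0$, let $A$ be obtained from $T$ by replacing each eigenvalue $x$ with $\max(x,\tau)$, where
$$\tau=\epsilon\hat\gamma_0n^{-\beta}.$$
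For a matrix $R$ with $RR^{\mathsf T}=A$, the LPB has three steps.

1. Compute $W=R^{-1}Y$, and standardize its entries to $Z_t=(W_t-\bar W)/\hat\sigma_W$, where $\hat\sigma_W^2=n^{-1}\sum_t(W_t-\bar W)^2$.
2. Draw $Z_1^*,\dots,Z_n^*$ with replacement from $Z_1,\dots,Z_n$.
3. Put $Y^*=RZ^*$.

The *Cholesky LPB* takes $R=L$, the lower triangular Cholesky factor. The *spectral LPB* takes $R=A^{1/2}$, the symmetric positive definite root.

DEFINITION 1. *The LPB is valid for the mean if $\operatorname{var}^*[\sqrt n\,\bar Y^*]\to_P\sigma^2$ and*
$$d_n:=\sup_x\big|P[\sqrt n(\bar X-\mu)\le x]-P^*[\sqrt n\,\bar Y^*\le x]\big|\to_P0 .$$

We will use the following known bounds. If $\Delta_4<\infty$, then $E|\hat\gamma_j-\gamma_j|\le Cn^{-1/2}+|j\gamma_j|/n$ for $|j|<n$. This follows from the lemma of Wu and Pourahmadi (2009) quoted as Lemma 1 in McMurry and Politis (2010), since centring adds only $O(1/n)$. As in Theorems 1 and 3 of the latter paper, for $l=o(n)$,
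$$\rho(T-\Sigma_n)\le\sum_j|\kappa_j\hat\gamma_j-\gamma_j|=O_P(r_n),\qquad \rho(A-\Sigma_n)\le2\rho(T-\Sigma_n)+\tau, \tag{1}$$
where $r_n=l/\sqrt n+\sum_{j>l}|\gamma_j|$.

## 3. A COUNTEREXAMPLE FOR THE CHOLESKY ROOT

Let $B$ be the backshift operator, and let $\{\xi_t\}$ and $\{\xi_t'\}$ be independent sequences of iid $N(0,1)$ variables. For an odd integer $N\ge3$, define
$$X_t=(1+B)^{N+1}\Big\{(1+b^2B^2)^{-1}\xi_t+(1+B/2)^{-1}\xi_t'\Big\},\qquad b=\sec\frac{\pi}{2N}-\tan\frac{\pi}{2N}. \tag{2}$$
Here $1/2<b<1$, and $b\to1$ as $N\to\infty$. This is a Gaussian ARMA process whose spectral density vanishes only at frequency $\pi$. In particular, $\sigma^2>0$ and $\Delta_p<\infty$ for all $p$.

THEOREM 1. *Let $\beta>1$ and $\epsilon>0$. Use the trapezoid taper with*
$$l=4\Big\lfloor\frac\nu4\log_2n\Big\rfloor,\qquad \nu=\min\Big\{\frac15,\frac{\beta-1}2\Big\}.$$
*If the odd integer $N$ is large enough, depending only on $\beta$, then the Cholesky LPB applied to the process* (2) *has the following properties.*

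[i] *$\rho(A-\Sigma_n)=O_P(n^{-\eta})$ for some $\eta>0$, and $\operatorname{var}^*[\sqrt n\,\bar Y^*]\to_P\sigma^2$.*

[ii] *The share of the last residual converges to the arcsine law: with $U_1,U_2$ iid $N(0,1)$,*
$$\frac{W_n^2}{W_1^2+\dots+W_n^2}\Rightarrow\frac{U_1^2}{U_1^2+U_2^2}.$$

[iii] *The bootstrap distribution stays away from its target:*
$$\lim_{d\downarrow0}\ \liminf_{n\to\infty}P[d_n>d]=1 .$$

*These conclusions persist if step 3 uses any other data-dependent $R$ with $RR^{\mathsf T}=A$.*

The process is fixed, and the failure occurs along the full sequence of sample sizes. Every hypothesis of Theorem 5 in McMurry and Politis (2010) holds except the lower bound on the spectral density.

REMARK 1. The idea of the construction is as follows. The real pole in (2) biases the tapered spectrum to a slightly negative value at $\pi$. The imaginary poles add curvature there but no bias, by a cancellation at even lags of the kind used in half-band filters. The negative dip is thereby confined to an interval on which the data have almost no power. What the floor amplifies is then essentially two numbers, which come from the two ends of the sample. The Cholesky factor puts one of them entirely into $W_n$.

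REMARK 2. The example is asymptotic, and its order $N$ is large. Its bandwidth has the usual logarithmic order, but with a constant small enough that bias dominates sampling error. We make no claim about data-driven bandwidths.

## 4. THE CRITICAL EIGENVALUE FLOOR

To show that the restriction $\beta>1$ in Theorem 1 is needed, we consider processes for which, with some constant $C_0$,
$$E\exp\Big\{\sum_{t=1}^nu_t(X_t-\mu)\Big\}\le\exp\{C_0\,u^{\mathsf T}\Sigma_nu\}\qquad\text{for all } n \text{ and } u\in\mathbb R^n. \tag{3}$$
This holds for Gaussian processes, and for linear processes with iid sub-Gaussian innovations, whether invertible or not.

THEOREM 2. *Assume* (3)*, $\Delta_4<\infty$ and $\sigma^2>0$. If $r_n\to0$ and*
$$(1+n^\beta r_n)(l\log n)^2=o(n), \tag{4}$$
*then the Cholesky LPB is valid for the mean, for any taper.*

For an ARMA process and $l\asymp\log n$, we have $r_n=O(n^{-c})$ for some $c>0$. Thus (4) holds whenever $\beta\le1$, and Theorems 1 and 2 combine to give an exact threshold.

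COROLLARY 1. *Fix $\epsilon,\beta>0$. The Cholesky LPB is valid for the mean for all Gaussian ARMA processes with $\sigma^2>0$, all tapers and all $l\asymp\log n$ if and only if $\beta\le1$.*

REMARK 3. With $\beta=1$, condition (4) also holds when $\gamma_j=O(j^{-d})$ for some $d>3$ and $l\asymp n^{1/(2d)}$, the bandwidth in Corollary 1 of McMurry and Politis (2010). We have not determined whether $\beta\le1$ suffices for every process with $\Delta_4<\infty$ and $\sigma^2>0$, and every $l$ with $r_n\to0$.

## 5. THE SPECTRAL SQUARE ROOT

The Cholesky and spectral residual vectors have the same length and differ only by an orthogonal transformation. Nevertheless, the spectral version needs neither (3) nor (4).

THEOREM 3. *Assume $\Delta_2<\infty$, $\sigma^2>0$, $l=o(n)$ and $\sum_{j>l}|\gamma_j|\to0$. Assume also that either $\kappa$ is Lipschitz on $\mathbb R$ or $\Delta_4<\infty$. Then the spectral LPB satisfies*
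$$\max_tW_t^2\Big/\sum_tW_t^2\to_P0,$$
*and it is valid for the mean. This holds for all $\epsilon,\beta>0$, and more generally for any positive floor $\tau\to_P0$.*

The hypotheses of Theorem 5 in McMurry and Politis (2010) imply those of Theorem 3, so their conjecture is confirmed for the spectral root used in both steps. Theorem 3 also applies to the example of Section 3, with the same matrix $A$.

REMARK 4. Operator norm consistency of $A$ or $A^{-1}$ is neither assumed nor used. The proof needs $A^{1/2}$ to behave well only on $\mathbf 1$ and on vectors of bounded $\ell^1$ norm.

## 6. TECHNICAL PROOFS

Positive constants $c,C$ may change from line to line and do not depend on $n$. We write $\langle h\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}h$, and
$$s(\omega)=2-2\cos\omega,\qquad \hat F(\omega)=\sum_j\kappa_j\hat\gamma_je^{ij\omega}.$$
"With high probability" means with probability tending to one. For every choice of $R$,
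$$\sqrt n\,\bar Y^*=n^{-1/2}(R^{\mathsf T}\mathbf 1)^{\mathsf T}Z^*,\qquad \operatorname{var}^*[\sqrt n\,\bar Y^*]=\mathbf 1^{\mathsf T}A\mathbf 1/n. \tag{5}$$

### 6.1. The counterexample

Put $k=\lceil1/(2\nu)\rceil+1$ and $\eta=\nu\log_2(1/b)$. Then $2^{-l}\asymp n^{-\nu}$ and $b^l\asymp n^{-\eta}$.

We write $x\preceq y$ if $|x|\le n^{M\eta}y$ with high probability, uniformly in any free vector or index, where $M$ depends only on $k$. Powers of $\log n$, and constants depending on $N$, are absorbed by increasing $M$ by one. Only finitely many values of $M$ occur below, and $\eta\to0$ as $N\to\infty$. We may therefore fix an odd $N\ge2k$ such that all of them satisfy
$$M\eta<\nu/4. \tag{6}$$

It is convenient to move the spectral zero to the origin. Let $V_t=(-1)^tX_t$, with autocovariances $\gamma_j^\circ=(-1)^j\gamma_j$. Let $T^\circ$ and $A^\circ$ be the conjugates of $T$ and $A$ by $\operatorname{diag}((-1)^t)$. Then $\sum_j\gamma_j^\circ e^{ij\omega}=s(\omega)Q(\omega)$, where
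$$Q(\omega)=s(\omega)^N\big\{|1+b^2e^{2i\omega}|^{-2}+|1-e^{i\omega}/2|^{-2}\big\}.$$

Let $D_j(\omega)=(1-\cos j\omega)/(1-\cos\omega)$. This is a trigonometric polynomial with $0\le D_j\le D_j(0)=j^2$ and $|D_j'|\le j^3$. The symbol of $T^\circ$ is
$$\hat F(\omega+\pi)=-a+s(\omega)q(\omega),\qquad a=-\hat F(\pi),\qquad q=-\sum_{j\ge1}\kappa_j(-1)^j\hat\gamma_jD_j .$$
Define $\bar a$ and $\bar q$ in the same way, with $\gamma_j$ in place of $\hat\gamma_j$.

LEMMA 1. *With high probability, $cn^{-\nu}/l\le a\le Cn^{-\nu}/l$, and both $q$ and $\bar q$ lie between $cn^{-\eta}$ and $C$ at all frequencies.*

PROOF OF LEMMA 1. Let $Q_j$ be the Fourier coefficients of $Q$. For $j\ge0$, the two terms in braces have coefficients $\operatorname{Re}\{(ib)^j\}/(1-b^4)$ and $(4/3)2^{-j}$. Multiplying a symbol by $s$ multiplies a geometric sequence of coefficients $p^j$ by $2-p-1/p$. For $p=1/2$ this factor is $-1/2$. For $p=ib$ it is $2+2i\tan(\pi/2N)$, whose $N$th power is a positive multiple of $i$. Since $N$ is odd,
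$$Q_j=-c_1b^j\sin(\pi j/2)-c_22^{-j}\qquad(j\ge N),$$
with $c_1,c_2>0$. Also $\gamma^\circ_j=2Q_j-Q_{j-1}-Q_{j+1}$. Since $4$ divides $l$, summation by parts gives
$$\bar a=\frac2l(Q_{2l}-Q_l)=(2c_2+o(1))\frac{2^{-l}}l .$$
As $a-\bar a=O_P(l/\sqrt n)$, the first claim follows.

Next, $Q=-\sum_{j\ge1}\gamma_j^\circ D_j$, so
$$\mathcal E:=\bar q-Q=\sum_{j>l}(1-\kappa_j)\gamma^\circ_jD_j .$$
Hence $|\mathcal E|\le Cl^2b^l$ and $|\mathcal E'|\le Cl^3b^l$. Summation by parts also gives
$$\sum_{j\ge1}j\gamma^\circ_{l+j}=-Q_l,\qquad \sum_{j\ge1}j^2\gamma^\circ_{l+j}=-Q_l-2\sum_{j\ge1}Q_{l+j}.$$
Therefore
$$\begin{aligned}\mathcal E(0)&=l^{-1}\sum_{j\ge1}j(l+j)^2\gamma^\circ_{l+j}+O(lb^{2l})\\&=-(l+2)Q_l-4\sum_{j\ge1}Q_{l+j}+O(b^l/l)=\Big(\frac{4c_1b}{1+b^2}+o(1)\Big)b^l .\end{aligned}$$
For $|\omega|\le l^{-4}$ we obtain $\bar q\ge\mathcal E\ge cb^l$. For $l^{-4}\le|\omega|\le\pi$ we have $Q\ge cl^{-8N}$, which dominates $l^2b^l$. The upper bound on $\bar q$ is clear. Finally, $\sup|q-\bar q|=O_P(l^3/\sqrt n)=o_P(b^l)$. □

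From now on we work on the event in Lemma 1. By the Fejér–Riesz theorem, $q(\omega)=|\theta(e^{i\omega})|^2$ for a real polynomial $\theta(z)=\sum_j\theta_jz^j$ of degree less than $2l$, with $\theta_0>0$ and no zeros in the closed unit disc. Define $\bar\theta$ similarly from $\bar q$.

For a function $\phi$ on the circle with Fourier coefficients $\phi_j$, let $\|\phi\|_*=\sum_j(1+|j|)|\phi_j|$. This norm is submultiplicative, and it is at most $C(\sup|\phi|+\sup|\phi''|)$. If $p$ is a trigonometric polynomial of degree at most $2l$ with $\delta\le|p|\le C$, Bernstein's inequality for derivatives therefore gives
$$\|1/p\|_*\le Cl^2\delta^{-3}. \tag{7}$$
In particular, $q,\bar q,\theta,\bar\theta$ and their reciprocals all have $\|\cdot\|_*\preceq1$.

Let $\Gamma=T^\circ+aI$, the non-negative definite Toeplitz matrix with symbol $sq$. Put $y_t=V_t-(-1)^t\bar X$ for all $t\in\mathbb Z$, so that $y_t=(-1)^tY_t$ for $1\le t\le n$. In products with $n$-vectors, sequences are restricted to these indices. The next lemma shows that a vector nearly annihilated by $\Gamma$ sees the data only through its two end coordinates.

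LEMMA 2. *There are random variables $\alpha,\alpha'$ such that, uniformly in $v\in\mathbb R^n$,*
$$v^{\mathsf T}y-\alpha v_n-\alpha'v_1\ \preceq\ |\Gamma v|+\sqrt n\,|\Gamma^kv|+|v|/n. \tag{8}$$
*Moreover, $(\alpha,\alpha')/(\theta_0\varsigma_n)\Rightarrow(U_1,U_2)$ for non-random numbers $\varsigma_n\ge c$.*

PROOF OF LEMMA 2. Extend $n$-vectors by zero to $\mathbb Z$. Let $S=2-B-B^{-1}$ and $G=S\theta(B)\theta(B^{-1})$. Then $\Gamma v$ is the restriction of $Gv$ to $\{1,\dots,n\}$.

The filter defining $V$ contains the factor $(1-B)^{N+1}$, and $N\ge2k$. For $0\le j\le k$, cancellation therefore defines a stationary Gaussian process $S^{-j}V$. Put
$$(S^{-j}y)_t=(S^{-j}V)_t-4^{-j}(-1)^t\bar X,\qquad z^{(j)}=\{\theta(B)\theta(B^{-1})\}^{-j}S^{-j}y .$$
Then $z^{(0)}=y$ and $Gz^{(j+1)}=z^{(j)}$. By Gaussian tail bounds, with high probability $|(S^{-j}y)_t|\le\log(n+|t|)$ for all $t\in\mathbb Z$ and $j\le k$. By (7), $z_t^{(j)}\preceq1$ for $|t|\le2n$. This bound is pathwise, so the dependence of $\theta$ on the data is harmless.

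Since $G$ is symmetric,
$$v^{\mathsf T}y=(\Gamma v)^{\mathsf T}z^{(1)}+\sum_{t>n}(Gv)_tz_t^{(1)}+\sum_{t<1}(Gv)_tz_t^{(1)}. \tag{9}$$
The two sums have at most $4l$ non-zero terms in total. The same identity shows that $u^{\mathsf T}z^{(j)}-(\Gamma u)^{\mathsf T}z^{(j+1)}\preceq|u|$ for $u\in\mathbb R^n$ and $j<k$. Iterating, and using $\rho(\Gamma)\le C$, we get
$$(\Gamma v)^{\mathsf T}z^{(1)}\preceq|\Gamma v|+\sqrt n\,|\Gamma^kv| .$$

For the sum over $t>n$, let $w=S\theta(B^{-1})v=\theta(B)^{-1}Gv$. The first expression shows that $w_{n+1}=-\theta_0v_n$ and that $w_t=0$ for $t>n+1$. The second shows that
$$w_t\preceq|\Gamma v|+|v|/n\qquad(n-2l<t\le n).$$
Indeed, $\theta(B)^{-1}$ is causal. The only entries of $Gv$ that it uses outside $\{1,\dots,n\}$ occur at lags of at least $n/2$, where its coefficients have absolute sum at most $2\|1/\theta\|_*/n$. Since $Gv=\theta(B)w$, it follows that
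$$(Gv)_t+\theta_0\theta_{t-n-1}v_n\preceq|\Gamma v|+|v|/n\qquad(t>n).$$
Substitute this in (9), and treat the sum over $t<1$ by time reversal. This gives (8) with
$$\alpha=-\theta_0\big(\theta(B)^{-1}S^{-1}y\big)_{n+1},\qquad \alpha'=-\theta_0\big(\theta(B^{-1})^{-1}S^{-1}y\big)_0 .$$

It remains to find the limit law. We have $\|q/\bar q-1\|_*\preceq n^{-1/2}$, and so $\|\log(q/\bar q)\|_*\preceq n^{-1/2}$. The Fourier series of $\log(\theta/\bar\theta)$ consists of the positive-index terms of $\log(q/\bar q)$ and half its constant term. Hence $\|1/\theta-1/\bar\theta\|_*\preceq n^{-1/2}$. Also $\bar X\preceq n^{-1/2}$.

Replacing $(\theta,y)$ by $(\bar\theta,V)$ thus changes $\alpha/\theta_0$ and $\alpha'/\theta_0$ by $o_P(1)$. The resulting pair is centred Gaussian, with common variance $\varsigma_n^2=\langle Q/(s\bar q)\rangle\ge c$. Its covariance is the $(n+1)$th Fourier coefficient of $\bar\theta^{-2}Q/s$, which is $\preceq1/n$. □

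Now put
$$H=\tau(A^\circ)^{-1}=h(\Gamma),\qquad h(x)=\frac{\tau}{\max(x-a,\tau)},\qquad \Lambda=\theta_0^{-2}\sqrt{a/q(0)}.$$
Lemma 1 gives $\Lambda\ge c\sqrt a$.

LEMMA 3. *$H_{11}=H_{nn}=\{2/(3\pi)+o_P(1)\}\,a\Lambda$, and $H_{1n}=o_P(a\Lambda)$.*

PROOF OF LEMMA 3. The argument is deterministic, given the bounds in Lemma 1 and $\tau\le Cn^{-\beta}$. Since $\Gamma$ commutes with time reversal, $H_{11}=H_{nn}$. It therefore suffices to show that $u^{\mathsf T}Hu/(a\Lambda)\to2/(3\pi)$ for both vectors $u=(e_1\pm e_n)/\sqrt2$.

Fix $t>0$ and let $\lambda=at$. Factor $sq+\lambda=|\vartheta|^2$ as above, and let $x_1,x_2,\dots$ be the Taylor coefficients of $1/(\vartheta_0\vartheta)$, starting with the constant term. Then $(G+\lambda)x$ equals $e_1$ on the positive integers. Since $\vartheta_0^2\ge\lambda$, (7) gives $\sum_{j\ge n}|x_j|\le Cl^2\lambda^{-2}/n$. Hence $(\Gamma+\lambda I)^{-1}e_1$ differs from $(x_1,\dots,x_n)^{\mathsf T}$ by $O(l^2\lambda^{-3}/n)$. This is $o(\Lambda)$, because $\nu\le1/5$.

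Kolmogorov's formula gives $x_1=\vartheta_0^{-2}=\exp\{-\langle\log(sq+\lambda)\rangle\}$. As $\langle\log s\rangle=0$ and $\langle\log q\rangle=\log\theta_0^2$, we obtain
$$u^{\mathsf T}(\Gamma+\lambda I)^{-1}u=\theta_0^{-2}\exp\Big\{-\Big\langle\log\Big(1+\frac\lambda{sq}\Big)\Big\rangle\Big\}+o(\Lambda).$$

On $|\omega|\le a^{1/4}$ we have $sq=(1+o(1))q(0)\omega^2$, by $|q'|\le Cl$ and (6). Outside this interval, the integral of $\lambda/(sq)$ over the circle and that of $\lambda/(q(0)\omega^2)$ over the line are both $\preceq a^{3/4}$, hence $o(\sqrt a)$. Since $\int_{\mathbb R}\log(1+c^2/\omega^2)\,d\omega=2\pi c$, the average in the exponent equals $(1+o(1))\sqrt{\lambda/q(0)}$, which tends to zero. Thus
$$u^{\mathsf T}(\Gamma+atI)^{-1}u=\theta_0^{-2}-\Lambda\{\sqrt t+o(1)\}. \tag{10}$$

Define a measure $m_n$ on $[0,\infty)$ by $\int\phi\,dm_n=u^{\mathsf T}\phi(\Gamma/a)u/(a\Lambda)$. Subtracting (10) at two distinct points $t,t'$ gives
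$$\int\frac{dm_n(x)}{(x+t)(x+t')}\to\frac1{\sqrt t+\sqrt{t'}}=\frac1\pi\int_0^\infty\frac{\sqrt x\,dx}{(x+t)(x+t')} .$$
By partial fractions, the finite measures $dm_n(x)/\{(x+1)(x+2)\}$ have convergent masses and convergent Stieltjes transforms. The continuity theorem for Stieltjes transforms yields $m_n([0,x])\to2x^{3/2}/(3\pi)$ for every $x>0$.

Finally, $0<h\le1$, with $h=1$ on $[0,a]$ and $h\le\tau/(\delta a)$ beyond $(1+\delta)a$. Therefore
$$m_n([0,1])\le\frac{u^{\mathsf T}Hu}{a\Lambda}\le m_n([0,1+\delta])+\frac{\tau}{\delta a^2\Lambda}.$$
The last term tends to zero, because $\tau=o(a^{5/2})$. Let $\delta\downarrow0$. □

The last ingredient shows that one large residual prevents asymptotic normality, whatever the weights in (5).

LEMMA 4. *For each $z>0$ there is $d>0$ such that the following holds for all large $n$. If $Z_1,\dots,Z_n$ have empirical mean zero and variance one, $|Z_n|\ge z\sqrt n$, and $|w|=1$, then*
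$$\sup_x|P^*[w^{\mathsf T}Z^*\le x]-\Phi(x)|\ge d .$$

PROOF OF LEMMA 4. Let $\varphi$ be the characteristic function of $Z_1^*$, and let $\psi(x)=x^2/2-1+\cos x\ge c\min(x^2,x^4)$. The event $\{Z_1^*=Z_n,\ |Z_2^*|\le2\}$ has probability at least $3/(4n)$. Hence, for some $c_0=c_0(z)\in(0,1]$ and all large $n$,
$$1-|\varphi(u)|^2=u^2-E^*\psi\big(u(Z_1^*-Z_2^*)\big)\le u^2-c_0\min(u^2,nu^4).$$
For $u^2\le c_0/2$ and $n\ge2/c_0$, the inequality $-\log(1-x)\le x+x^2$ on $[0,1/2]$ gives
$$-\log|\varphi(u)|^2\le u^2-\tfrac12c_0\min(u^2,nu^4).$$
Take $t=\sqrt{c_0/2}$ and sum over $u=tw_j$. The indices with $nw_j^2\ge1/2$ carry at least half of $\sum_jw_j^2$, so
$$\big|E^*e^{itw^{\mathsf T}Z^*}\big|^2\ge\exp(-t^2+c_0t^4/8).$$
No sequence of laws satisfying this inequality can converge to $N(0,1)$, which proves the lemma. □

PROOF OF THEOREM 1. Part [i] follows from (1) and (5), since $r_n=O(n^{-\eta})$.

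For part [ii], note that $h(x)\le2\tau/x$ for $x\ge2a$. Hence $\rho(\Gamma^jH^{1/2})\le(2a)^j+C\sqrt\tau$ for $1\le j\le k$. Apply (8) to $v=H^{1/2}u$ and take the supremum over unit vectors $u$. By the choice of $k$ and $\nu$,
$$\big|H^{1/2}(y-\alpha e_n-\alpha'e_1)\big|\preceq a+\sqrt n\,a^k+\sqrt{n\tau}+n^{-1}\preceq n^{-\nu}. \tag{11}$$
The bound on $\sqrt{n\tau}$ is where $\beta>1$ is needed.

By Lemmas 2 and 3, $\theta_0\varsigma_nH_{nn}^{1/2}\ge ca^{3/4}$ with high probability. By (6), the left side of (11) is therefore $o_P(\theta_0\varsigma_nH_{nn}^{1/2})$. Lemma 3 also shows that $H^{1/2}e_n$ and $H^{1/2}e_1$ have equal length and are asymptotically orthogonal.

Because $L$ is lower triangular, $L^{-1}e_n=e_n/L_{nn}$. This gives $e_n^{\mathsf T}A^{-1}Y=W_n/L_{nn}$ and $(A^{-1})_{nn}=L_{nn}^{-2}$. Also $|W|^2=Y^{\mathsf T}A^{-1}Y$. Therefore
$$\frac{W_n^2}{|W|^2}=\frac{(e_n^{\mathsf T}Hy)^2}{H_{nn}\;y^{\mathsf T}Hy}=\frac{\alpha^2}{\alpha^2+\alpha'^2}+o_P(1),$$
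and part [ii] follows from Lemma 2.

For part [iii], both $|\bar W|$ and $\hat\sigma_W$ are at most $|W|/\sqrt n$, so
$$|Z_n|/\sqrt n\ge|W_n|/|W|-n^{-1/2}.$$
By (5), part [i] and the central limit theorem, $d_n$ differs by $o_P(1)$ from the distance in Lemma 4 with $w=R^{\mathsf T}\mathbf 1/|R^{\mathsf T}\mathbf 1|$. The arcsine law has no atom at zero, so Lemma 4 completes the proof. □

### 6.2. Validity of the Cholesky version

Assume the conditions of Theorem 2. By (1), $\rho(A-\Sigma_n)\to_P0$ and $\hat F(0)\to_P\sigma^2$. In particular, $\rho(T)$ and $\rho(A)$ are bounded by a constant with high probability.

LEMMA 5. *$\max_tZ_t^2=O_P\{(1+n^\beta r_n)\,l\log n\}$.*

PROOF OF LEMMA 5. Consider the symmetric Toeplitz matrices of bandwidth $\lfloor c_\kappa l\rfloor$ whose diagonal $t_0$ lies in $[\gamma_0/2,2\gamma_0]$, whose other entries lie in $[-2\gamma_0,2\gamma_0]$, and whose entries all belong to a grid of mesh $n^{-C_1}$. Raise the eigenvalues of each to the floor $\epsilon t_0n^{-\beta}$. This gives a non-random family $\mathcal A$ with $\log\#\mathcal A=O(l\log n)$.

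Applying a fixed floor is a contraction in the Frobenius norm $\|\cdot\|_F$. Differentiating $A=LL^{\mathsf T}$ gives
$$L^{-1}dL+(L^{-1}dL)^{\mathsf T}=L^{-1}(dA)L^{-\mathsf T}.$$
Since $L^{-1}dL$ is lower triangular, $\|d(L^{-1})\|_F\le\rho(A^{-1})^{3/2}\|dA\|_F$. So, for $C_1$ large, with high probability there is $\tilde A=\tilde L\tilde L^{\mathsf T}\in\mathcal A$ such that
$$\rho(\tilde A-A)\le1/n,\qquad |\tilde L^{-1}Y-W|\le1 .$$

Let $\mathcal U$ consist of the rows of $\tilde L^{-1}$ and the vectors $\tilde L\mathbf 1/|\tilde L\mathbf 1|$, over all members of $\mathcal A$. By (3) and a union bound, with high probability
$$\{u^{\mathsf T}(X-\mu\mathbf 1)\}^2\le C(l\log n)\,u^{\mathsf T}\Sigma_nu\qquad\text{for all }u\in\mathcal U .$$
Also $|\Sigma_n\mathbf 1-\sigma^2\mathbf 1|^2\le Cnr_n$, so the Cauchy–Schwarz inequality gives $(u^{\mathsf T}\mathbf 1)^2\le Cn(u^{\mathsf T}\Sigma_nu+r_n|u|^2)$. Since $\bar X-\mu=O_P(n^{-1/2})$, we have, uniformly on $\mathcal U$,
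$$(u^{\mathsf T}Y)^2=O_P(l\log n)\,(u^{\mathsf T}\Sigma_nu+r_n|u|^2). \tag{12}$$

A row $u$ of the selected $\tilde L^{-1}$ has $u^{\mathsf T}\tilde Au=1$ and $|u|^2\le Cn^\beta$. Since $A-T$ is non-negative definite, (1) gives $u^{\mathsf T}\Sigma_nu\le1+O_P(r_n)|u|^2$. Thus $\max_tW_t^2$ has the asserted order.

Finally, (12) with $u=\tilde L\mathbf 1/|\tilde L\mathbf 1|$ shows that
$$\sqrt n\,\hat\sigma_W=\min_x|W-x\mathbf 1|\ge\rho(\tilde A)^{-1/2}\{|Y|^2-O_P(l\log n)\}^{1/2}-1 .$$
Hence $\hat\sigma_W\ge c$ with high probability. □

LEMMA 6. *With high probability, there is a vector $w$, determined by the data, such that $|L^{\mathsf T}\mathbf 1-w|^2\le Cl\log n$ and $\max_jw_j^2\le Cl\log n$.*

PROOF OF LEMMA 6. We may assume that $\tau\le\sigma^2/4$, that $\hat F(0)\ge3\sigma^2/4$, and that all eigenvalues of $T$ lie within a constant $C_2$ of $\hat F(0)$. Let
$$p(x)=\{1-(x-\hat F(0))^2/C_2^2\}^{\lceil C_3\log n\rceil}.$$
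Then $\rho(p(T))\le1$. For $C_3$ large, $p\le n^{-\beta-1}$ at every eigenvalue below $\tau$, so
$$\rho\big((A-T)p(T)\big)\le Cn^{-\beta-1}.$$
Both $p(T)$ and $Tp(T)$ have bandwidth at most some $m=O(l\log n)$.

Set $w=L^{\mathsf T}p(T)\mathbf 1$. Since $p(\hat F(0))=1$, the vector $p(T)\mathbf 1$ equals one except within $m$ places of either end. Its exceptional coordinates involve at most $4m$ entries of $\mathbf 1$. Hence $|p(T)\mathbf 1-\mathbf 1|^2\le Cm$, which proves the first bound.

For the second, fix $j$ and write $\mathbf 1=u_-+u_0+u_+$, where the three vectors are the indicators of $t<j-m$, $|t-j|\le m$ and $t>j+m$. The vector $u_-$ contributes nothing to $w_j$, because $p(T)u_-$ is supported on $t<j$ and $L^{\mathsf T}$ is upper triangular. The vector $u_0$ contributes at most $C\sqrt m$. Since $L^{\mathsf T}=L^{-1}A$ and $Tp(T)u_+$ is supported on $t>j$, the contribution of $u_+$ is
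$$e_j^{\mathsf T}L^{-1}(A-T)p(T)u_+=O(\tau^{-1/2}n^{-\beta-1/2}),$$
which is at most one with high probability. □

PROOF OF THEOREM 2. Convergence of the variance follows from (1) and (5). By Lemma 6, $|w|^2/n\to_P\sigma^2$, and $\sqrt n\,\bar Y^*-n^{-1/2}w^{\mathsf T}Z^*$ has bootstrap mean zero and variance $o_P(1)$. By the Berry–Esseen inequality, the Kolmogorov distance between the bootstrap law of $w^{\mathsf T}Z^*/|w|$ and $N(0,1)$ is at most
$$C\max_j|w_j|\,\max_t|Z_t|\big/|w|.$$
This is $o_P(1)$ by Lemmas 5 and 6 and condition (4). □

### 6.3. Validity of the spectral version

Assume the conditions of Theorem 3, and take $\mu=0$ without loss of generality. Let $P_j$ be the difference of the conditional expectations given $(\varepsilon_t)_{t\le j}$ and $(\varepsilon_t)_{t<j}$. Then $X_t=\sum_{j\ge0}P_{t-j}X_t$ and $\|P_0X_j\|_p\le\delta_p(j)$ (Wu, 2005, Thm 1). Burkholder's inequality gives, for non-random $u$ and $p\ge2$,
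$$\Big\|\sum_tu_tX_t\Big\|_p\le C_p\Delta_p|u|. \tag{13}$$

We also need a version for the Fourier transform $J_X(\omega)=n^{-1/2}\sum_{t=1}^nX_te^{it\omega}$. For $p\ge2$, martingale differences $f_t$ with values in a real $L^p$ space satisfy $E\|\sum_tf_t\|^2\le(p-1)\sum_tE\|f_t\|^2$ (Pinelis, 1994). Apply this, for each $j$, to the real and imaginary parts of $\sum_t(P_{t-j}X_t)e^{it\omega}$. For any probability measure $\lambda$ on the circle, we obtain
$$E\|J_X\|_{L^p(\lambda)}^2\le2(p-1)\Theta(X)^2,\qquad\Theta(X):=\sum_{j\ge0}\|P_0X_j\|_2\le\Delta_2. \tag{14}$$

The next lemma is an integrated form of the pointwise consistency of lag-window estimates proved by Liu and Wu (2010). Like their argument, ours uses approximation by finitely dependent processes.

LEMMA 7. *For any non-random probability measures $\lambda_n$ on the circle, $\|\hat F-F\|_{L^2(\lambda_n)}\to_P0$.*

PROOF OF LEMMA 7. Put $g_j=\kappa_j\cos j\omega$, and let $\tilde F_X(\omega)=n^{-1}\sum_{t,t'}g_{t-t'}X_tX_{t'}$ be the uncentred estimate. Then
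$$\hat F-\tilde F_X=-\frac{2\bar X}n\sum_{t,t'}g_{t-t'}X_t+\frac{\bar X^2}n\sum_{t,t'}g_{t-t'} .$$
By (13), this is $O_P(l/n)$ in $L^2(\lambda_n)$. Also $E\tilde F_X\to F$ uniformly. It remains to bound $\tilde F_X-E\tilde F_X$.

Suppose first that $\Delta_4<\infty$. Replacing $\varepsilon_j$ by an independent copy, and using Hölder's inequality and (13), gives
$$\|P_j\tilde F_X(\omega)\|_2\le\frac{C\sqrt l}n\sum_{t=1}^n\delta_4(t-j).$$
Summing the squares over $j$ yields $\sup_\omega\operatorname{var}[\tilde F_X(\omega)]\le Cl/n$, which suffices.

Suppose instead that $\kappa$ is Lipschitz. Then $\tilde F_X$ is the convolution of $|J_X|^2$ with $K(\omega)=\sum_j\kappa_je^{ij\omega}$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\langle|K|\rangle^2\le\big\langle(1+l^2s)^{-1}\big\rangle\sum_j\{\kappa_j^2+l^2(\kappa_j-\kappa_{j-1})^2\}\le C. \tag{15}$$

Given $\delta\in(0,1)$, there is a centred stationary process $X^\dagger$ with $\Theta(X-X^\dagger)<\delta$ such that $X_t^\dagger$ is a bounded function of finitely many of $\varepsilon_t,\varepsilon_{t-1},\dots$. To construct it, keep finitely many terms of $\sum_jP_{t-j}X_t$. Approximate each retained $P_0X_j$ in $L^2$ by a bounded function of finitely many of $\varepsilon_0,\varepsilon_{-1},\dots$, apply $P_0$, and shift.

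Minkowski's inequality, (15), and (14) with $p=4$ for the translates of $\lambda_n$ now give
$$E\|\tilde F_X-\tilde F_{X^\dagger}\|_{L^2(\lambda_n)}\le C\,\Theta(X-X^\dagger)\{\Theta(X)+\Theta(X^\dagger)\}\le C\delta .$$
The same bound holds for the difference of the means. Since $X^\dagger$ has $\Delta_4<\infty$, the variance bound above applies to it. Let $n\to\infty$ and then $\delta\downarrow0$. □

LEMMA 8. *Let $|v|_1$ denote the $\ell^1$ norm. Then*
$$|A^{1/2}\mathbf 1-\sigma\mathbf 1|=o_P(\sqrt n),\qquad\sup_{|v|_1\le1}\big|(A^{1/2}-\Sigma_n^{1/2})v\big|\to_P0 .$$

PROOF OF LEMMA 8. Let $\lambda_n$ have the Fejér density $|\sum_{t=1}^ne^{it\omega}|^2/(2\pi n)$. By Lemma 7 and the continuity of $F$,
$$|(T-\sigma^2I)\mathbf 1|^2/n\le\int|\hat F-\sigma^2|^2d\lambda_n\to_P0 .$$
When $\tau\le\sigma^2$, we have $|\sqrt{\max(x,\tau)}-\sigma|\le|x-\sigma^2|/\sigma$ for all real $x$. This proves the first claim.

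For the second, all bounds below are uniform in $|v|_1\le1$. Lemma 7 gives
$$|(T-\Sigma_n)v|^2\le\langle|\hat F-F|^2\rangle\to_P0 .$$
Fix a non-real $z$ and $\delta>0$. Choose a polynomial $p$ with $|(x-z)p(x)-1|\le\delta$ on $[0,\max F]$, and let $w=p(\Sigma_n)v$. Since $\sum_j|\gamma_j|<\infty$, the norm $|w|_1$ is bounded. Thus both $(\Sigma_n-zI)w$ and $(T-zI)w$ are within $\delta+o_P(1)$ of $v$. It follows that
$$|(T-zI)^{-1}v-(\Sigma_n-zI)^{-1}v|\le\{2\delta+o_P(1)\}/|\operatorname{Im}z| .$$
The functions $(x-z)^{-1}$ span a dense subspace of $C_0(\mathbb R)$. Hence $|\phi(T)v-\phi(\Sigma_n)v|\to_P0$ for every $\phi\in C_0(\mathbb R)$.

Given $x_1>\max F$, choose such a $\phi$ with $0\le\phi(x)\le\sqrt{x_+}$ and $\phi(x)=\sqrt{x_+}$ for $x\le x_1$. Then $\phi(\Sigma_n)=\Sigma_n^{1/2}$, and
$$|A^{1/2}v-\phi(T)v|\le\sqrt\tau+|Tv|/\sqrt{x_1}\le C/\sqrt{x_1}+o_P(1).$$
Let $x_1\to\infty$. □

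LEMMA 9. *$\max_t|Y_t|=o_P(|W|)$.*

PROOF OF LEMMA 9. By ergodicity, $|Y|^2/n\to_P\gamma_0>0$.

If $\Delta_4<\infty$, then $\max_tY_t^2=o_P(\sqrt n)$, and (1) gives $\rho(A)=O_P(\sqrt n)$. The claim follows from $|W|^2\ge|Y|^2/\rho(A)$.

If $\kappa$ is Lipschitz, then Hölder's inequality, Young's inequality and (15) give
$$|TY|^2\le n\big\langle\hat F^2|J_Y|^2\big\rangle\le Cn\big\langle|J_Y|^6\big\rangle=O_P(n).$$
The last step uses (14) with $p=6$, and $\sup|J_Y-J_X|\le\sqrt n\,|\bar X|=O_P(1)$. Hence
$$Y^{\mathsf T}AY\le\tau|Y|^2+|Y||TY|=O_P(n).$$
Since $|Y|^4\le|W|^2\,Y^{\mathsf T}AY$, we get $n/|W|^2=O_P(1)$. Finite variance gives $\max_tY_t^2=o_P(n)$, and the claim follows. □

PROOF OF THEOREM 3. The remote past of $\{\varepsilon_t\}$ is trivial, so $\{X_t\}$ is purely non-deterministic. By Kolmogorov's formula, $\log F$ is integrable, and in particular $F>0$ almost everywhere. For $x>0$,
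$$e_t^{\mathsf T}(\Sigma_n+xI)^{-1}e_t=\sup_{v\in\mathbb R^n}\{2v_t-v^{\mathsf T}(\Sigma_n+xI)v\}\le\big\langle(F+x)^{-1}\big\rangle,$$
because the right side is the corresponding supremum over $\ell^2(\mathbb Z)$. The spectral measure of $\Sigma_n$ at $e_t$ therefore gives $[0,x]$ a mass of at most $2\langle x/(F+x)\rangle$. This tends to zero with $x$, uniformly in $t$ and $n$.

Fix $\delta>0$. Take $x_0$ small, and let the polynomial $p$ approximate $\max(x,x_0)^{-1/2}$ closely on $[0,\max F]$. Then the vectors $v^{(t)}=p(\Sigma_n)e_t$ satisfy
$$|e_t-\Sigma_n^{1/2}v^{(t)}|\le\delta,\qquad|v^{(t)}|_1\le C_\delta$$
for all $t$ and $n$. Since $A^{1/2}$ is symmetric and $A^{1/2}W=Y$,
$$W_t=(e_t-A^{1/2}v^{(t)})^{\mathsf T}W+(v^{(t)})^{\mathsf T}Y .$$
Lemmas 8 and 9 give $\max_t|W_t|\le(\delta+o_P(1))|W|$. As $\delta$ is arbitrary, the first assertion of the theorem follows.

Next, $\mathbf 1^{\mathsf T}A^{1/2}W=\mathbf 1^{\mathsf T}Y=0$. By Lemma 8,
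$$\sigma|\mathbf 1^{\mathsf T}W|\le|A^{1/2}\mathbf 1-\sigma\mathbf 1|\,|W|=o_P(\sqrt n\,|W|).$$
Thus $n\hat\sigma_W^2/|W|^2\to_P1$, and so $\max_t|Z_t|=o_P(\sqrt n)$.

By (5) and Lemma 8, the bootstrap variance converges to $\sigma^2$, and $\sqrt n\,\bar Y^*-\sigma\sqrt n\,\bar Z^*$ has bootstrap mean zero and variance $o_P(1)$. By the Berry–Esseen inequality, the bootstrap law of $\sqrt n\,\bar Z^*$ is within $C\max_t|Z_t|/\sqrt n=o_P(1)$ of $N(0,1)$. The central limit theorem for $\bar X$ now gives $d_n\to_P0$. □
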